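# Zimm's law and the frozen normal modes of a Gaussian polymer, without pre-averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a three-dimensional Gaussian bead–spring chain with $N$ bonds and no excluded volume. Its mobility is a regularized Oseen tensor plus a positive local term, and is not pre-averaged. We prove that the longest relaxation time lies between two constant multiples of $N^{3/2}$. The correlation time of the $p$-th Rouse mode lies between constant multiples of $(N/p)^{3/2}$, uniformly in $1\le p\le N$. The normal modes of a frozen equilibrium configuration obey a different law: in probability, their relaxation times are of order $(N/p)^{3/2}\log(2N/p)$. The logarithm comes from near contacts between distant parts of the chain, and thermal motion removes it.

## I. Introduction

The relaxation of a polymer in a solvent is governed by hydrodynamic interactions [1]. They make the dynamics nonlinear, even for a Gaussian chain. Zimm [2] replaced the mobility tensor by its equilibrium average and found relaxation times proportional to $(N/p)^{3/2}$. This law underlies the theory of dilute solutions [3], but in three dimensions no small parameter justifies the replacement.

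In his study of small-world lattices, Monasson [4] viewed hydrodynamic interactions as long-range links along the chain. He warned that pre-averaging is an annealed calculation which could be qualitatively wrong. His ring with independent random links was offered as a first step toward the normal modes of a quenched configuration. Two questions remain for the true, strongly correlated links. What is the spectrum before averaging? Does Zimm's law hold when the links move with the chain?

The closest earlier results are variational principles and bounds [5–7]. The averaged mobility bounds correlation times from below, and the averaged friction bounds them from above. De Gennes [8] observed that contacts between the two halves of an ideal chain give a friction of the same order as the solvent. We know of no published proof of Zimm's law for the nonlinear dynamics, and of no determination of the quenched spectrum.

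We answer both questions, up to constant factors, for the Gaussian chain with positive local mobility. Pre-averaging fails for the frozen chain, by exactly one logarithm. It gives the correct order for the moving chain.

Section II defines the model and states the results. Section III treats the geometry of the coil. In Section IV we bound the friction by the quadratic form of a network of links, and in Section V we deduce the frozen spectrum. Section VI shows how thermal motion reduces the friction. The relaxation times are obtained in Section VII.

## II. The chain and its relaxation times

### A. Presentation of the model

The beads are $x_0,\dots,x_N\in\mathbb R^3$. At equilibrium the bonds $x_i-x_{i-1}$ are independent standard Gaussian vectors. Fix a viscosity $\eta>0$ and a local mobility $\mu>0$. Fix also a radial probability measure $\varphi$, supported in $\bar B(0,a)$, of finite Coulomb energy. The mobility matrix is

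$$M_{ij}=\mu\,\delta_{ij}\mathbb 1+O(x_i-x_j),\qquad O(y)=\int\frac{dk}{(2\pi)^3}\,e^{ik\cdot y}\,\frac{|\hat\varphi(k)|^2}{\eta|k|^2}\Big(\mathbb 1-\frac{kk^T}{|k|^2}\Big).\tag{1}$$

One has $|O(y)|\le C/(1+|y|)$. When $\varphi$ is uniform on a sphere, $O$ is the Rotne–Prager tensor [5]. Positive constants $c,C$ depend only on $\eta,\mu,\varphi$.

Observables are functions of the bonds. The dynamics is the reversible diffusion with Dirichlet form

$$\mathcal E(F)=\mathbb E\,\Gamma(F),\qquad \Gamma(F)=\sum_{i,j}\partial_iF\cdot M_{ij}\,\partial_jF .$$

By density, it suffices to prove inequalities for smooth $F$ that are constant outside a compact set of bonds. Observables are evaluated at $x_0=0$.

### B. Definition of spectral quantities

The longest relaxation time is the inverse spectral gap, $\tau=\sup_F\operatorname{Var}F/\mathcal E(F)$. For a unit vector $e$ and $1\le p\le N$, the normalized Rouse mode and its correlation time are

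$$X_p=\sqrt{\tfrac2{N+1}}\sum_{i=1}^N\sin\tfrac{\pi pi}{N+1}\;e\cdot(x_i-x_{i-1}),\qquad \tau_p=\int_0^\infty\mathbb E[X_p(0)X_p(t)]\,dt=\sup_F\frac{(\mathbb E X_pF)^2}{\mathcal E(F)} .$$

Let $A$ be the spring matrix, defined by $\langle h,Ah\rangle=\|h\|^2:=\sum_i|h(i)-h(i-1)|^2$. The *frozen modes* solve $\dot h=-M(x)Ah$ with $x$ held fixed. Their rates are the nonzero eigenvalues $\lambda_1(x)\le\dots\le\lambda_{3N}(x)$ of $M(x)A$.

### C. Results

**Theorem 1 (moving chain).** *For the model (1) and all $1\le p\le N$,*
$$cN^{3/2}\le\tau\le CN^{3/2},\qquad c\,(N/p)^{3/2}\le\tau_p\le C\,(N/p)^{3/2}.$$

**Theorem 2 (frozen chain).** *For the model (1) and every $\alpha>0$ there is $C_\alpha$ such that, for each $1\le p\le N$, with equilibrium probability at least $1-\alpha$,*
$$C_\alpha^{-1}\,(N/p)^{3/2}\log(2N/p)\;\le\;1/\lambda_p(x)\;\le\;C_\alpha\,(N/p)^{3/2}\log(2N/p).$$

Because Theorem 1 loses no diverging factor, it yields nontrivial continuum dynamics.

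**Corollary.** *Consider the stationary processes $X^N(t)=(X_p(N^{3/2}t))_{p,e}$, where $e$ runs over the coordinate directions and $X_p=0$ for $p>N$. Their laws are tight in the product of the spaces $C[0,\infty)$. Every limit point $X$ is stationary, has independent standard Gaussian coordinates at each time, and satisfies*
$$|\operatorname{Cov}(F(X(0)),G(X(t)))|\le e^{-ct}(\operatorname{Var}F\operatorname{Var}G)^{1/2}.$$

### D. Friction and heuristic arguments

The *friction* of a displacement $h=(h(i))_i$ is $\mathcal R(h)=\langle h,M^{-1}h\rangle$. Let $J$ send a divergence-free field $u$, with squared norm $\eta\int|\nabla u|^2$, to $(\varphi*u(x_i))_i$. Then $M=\mu+JJ^*$, so

$$\mathcal R(h)=\min_{\operatorname{div}u=0}\Big\{\eta\int|\nabla u|^2+\mu^{-1}\sum_i|h(i)-\varphi*u(x_i)|^2\Big\}.\tag{2}$$

With $\partial_hF=\sum_ih(i)\cdot\partial_iF$, Cauchy–Schwarz gives

$$|\partial_hF|^2\le\mathcal R(h)\,\Gamma(F).\tag{3}$$

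The following picture guides the proofs. The two halves of the chain pass each other at distance $r$ in about $\sqrt N/r$ places. If they move relative to each other, each place contributes a Stokes drag of order $r$. Every dyadic scale thus contributes $\sqrt N$, and the total is $\sqrt N\log N$.

In the moving chain we may add to $h$ any field that preserves the equilibrium law. Suitable small rotations remove a fixed fraction of the contact friction. Repeating them on smaller and smaller scales makes the sum converge.

### E. Conventions

We join successive beads by independent Brownian bridges. This gives a path $x_t$, $0\le t\le N$, with range $\mathcal S$.

Appending beads leaves $\Gamma(F)$ unchanged for observables of the old beads, and can only increase (2). In proving upper bounds on times we therefore take $N=4^L$.

A *scale* is a number $r=2^k\le\sqrt N$ with $k\in\mathbb Z$. Put $T_r=r^2\mathbb Z\cap[0,N]$ and $\mathcal F_r=\sigma(x_t:t\in T_r)$. The intervals between successive points of $T_r$ are the *$r$-segments*. A continuous function is *$r$-affine* if it is affine on each of them. Displacements are identified with 1-affine functions.

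Let $\mathcal H$ be the space of displacements with $h(0)=0$, with the norm $\|h\|$. The chain is a standard Gaussian vector in $\mathcal H$.

## III. Geometry of the coil

### A. Permeable cells

The solvent is incompressible, so we must show that it can flow between the strands.

A *cell* is a pair $Q=(r,z)$, where $r=r_Q\ge1$ is a scale and $z\in r\mathbb Z^3$. It is *active* if $\mathcal S$ meets $\bar B(z,r)$. Sums over cells run over active cells only. Put $Q^*=\bar B(z,4r)$ and $\mathcal S_Q=((\mathcal S\cap Q^*)-z)/r$. Write $E^\delta$ for the open $\delta$-neighbourhood of a set $E$.

Let $\gamma=10^{-3}$. The cell is *permeable at resolution $\delta$* if:

- **(P1)** $\mathcal S_Q$ meets at most $\delta^{-2-\gamma}$ closed cubes of the grid $\delta\mathbb Z^3$.
- **(P2)** In every plane $\Pi=\{y_m=4k\delta\}$, with $m\in\{1,2,3\}$ and $k\in\mathbb Z$, each component of $\Pi\cap\mathcal S_Q^{3\delta}$ has diameter at most $\delta^{1-\gamma}$.

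Let $\delta_j=2^{-10(1.1)^j}$ for $j\ge0$. Let $j_0$ be the least index such that $Q$ is permeable at all $\delta_j$ with $j\ge j_0$. Define

$$\kappa_Q=1/\delta_{j_0},\qquad n_Q=r^{-2}\,\#\{i:x_i\in Q^*\},\qquad W_Q=(\kappa_Q+n_Q)^3 .$$

A *counting functional* $Z(E)$ is the number of members of a fixed finite family of compact sets that meet $E$. Let $m_Z(\theta)$ be the supremum, over starting points, of $\mathbb Ee^{\theta Z}$ for the whole range of a Brownian motion.

**Lemma 1.** *Let $\mathcal S$ be a random compact set under a finite measure $P$, and let $k\ge1$. Suppose that*
$$\int e^{\theta Z(\mathcal S\cap Q^*)}\,dP\le m_0\,m_Z(2\theta)^k$$
*for all $Z$ and all $\theta\ge0$. Then $P(\kappa_Q>t)\le m_0C^ke^{-t^c}$.*

The treatment of (P2) adapts Ráth's dyadic-tree argument for random interlacements [9], which follows [10].

*Proof.* Rescale so that $Q=(1,0)$. The total mass is at most $m_0$, so only small $\delta$ matter.

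For (P1), let $Z$ count the grid cubes that touch $Q^*$. A Brownian motion hits a cube at distance $d$ with probability at most $C\delta/(\delta+d)$. Hence $\mathbb EZ\le C\delta^{-2}$ from every starting point. Markov's inequality and the strong Markov property give $m_Z(c\delta^2)\le C$. So (P1) fails with measure at most $m_0C^k\exp(-c\delta^{-\gamma})$.

For (P2), use the maximum norm in $\Pi$. Put $\ell_i=10^iD\delta$, where $D\ge30$ is a constant fixed below. Let $n$ be maximal with $8\ell_n\le\delta^{1-\gamma}$. Suppose that a component $\mathcal C$ has diameter greater than $\delta^{1-\gamma}$.

We build a binary tree, starting from a root in $\ell_n\mathbb Z^2$ within $\ell_n$ of $\mathcal C$. If a node of level $i$ is within $\ell_i$ of $\mathcal C$, connectedness gives points of $\mathcal C$ at distances exactly $\ell_i$ and $2\ell_i$ from it. Its children are points of $\ell_{i-1}\mathbb Z^2$ within $\ell_{i-1}$ of these two points. A given root admits at most $C_0^{2^n}$ trees, with $C_0$ absolute.

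Around each leaf take the square contour of radius $\ell_0$. Call its closed $3\delta$-neighbourhood in $\mathbb R^3$ a *frame*. The component $\mathcal C$ meets every contour, so $\mathcal S_Q$ meets all $2^n$ frames.

The leaves below a node of level $i$ lie within $2.4\ell_i$ of it. Two leaves whose last common ancestor has level $i$ are therefore at least $3.2\ell_{i-1}$ apart. Their frames are at least $\ell_{i-1}$ apart.

A segment has zero Newtonian capacity, so a frame has capacity $o(\ell_0)$ as $D\to\infty$. Starting on one frame, a Brownian motion hits another with probability at most $\sum_i2^{i}\,o(\ell_0)/\ell_{i-1}$, which is at most some $\epsilon_D\to0$. If $Z$ counts frames, then $Z\ge l$ has probability at most $\epsilon_D^{\,l-1}$.

Take $e^\theta=eC_0$, and fix $D$ so large that $m_Z(2\theta)\le C$. There are at most $C\delta^{-3}$ choices of plane and root. So (P2) fails with measure at most $m_0C^k\delta^{-3}e^{-2^n}$, where $2^n\ge c\delta^{-c}$. Summing over the $\delta_j$ with $\delta_{j+1}<1/t$ proves the lemma. ∎

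### B. Dilute Gaussian laws

We shall also need conditional laws of the chain. A Gaussian law of the path, whose coordinates are independent with the same covariance, is *$r$-dilute* if:

- **(D1)** Given $\mathcal F_r$, the path consists of independent Brownian bridges.
- **(D2)** $|\mathbb E(x_t-x_s)|\le|t-s|/r$, and each coordinate of $x_t-x_s$ has variance at most $|t-s|$.
- **(D3)** For $s<t$, each coordinate of $x_t$ has conditional variance at least $\frac15\min\{t-s,(Nr)^{2/3}\}$ given $(x_u)_{u\le s}$.

An $r$-dilute law is dilute at every smaller scale. The equilibrium law is dilute at all scales.

For an $r$-segment $I$, let $x_I$ be the position at its left end. Let $\hat I$ be the set of times within $4r^2$ of $I$. Put

$$S_I=r^{-1}\operatorname{diam}x(\hat I),\qquad d_{IJ}=r^{-1}\operatorname{dist}(x(\hat I),x(\hat J)).$$

Fix an integer $K\ge1$. The segment $I$ is *good* if its end-to-end length is at most $Kr$ and at most $K^4$ segments $J$ satisfy $|x_I-x_J|\le10Kr$. An ordered pair $(I,J)$, possibly with $I=J$, is *regular* if both segments are good and $|x_I-x_J|\le4Kr$. These properties are $\mathcal F_r$-measurable.

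**Lemma 2.** *Under an $r$-dilute law,*
$$\mathbb E\sum_{(I,J)\text{ irregular}}e^{-d_{IJ}}\le C\frac N{r^2}e^{-cK}.\tag{4}$$
*If $r\ge1$, then also, for $t\ge0$,*
$$\mathbb E\,\#\{Q\text{ active}:r_Q=r,\ W_Q>t\}\le C\frac N{r^2}e^{-t^c}.\tag{5}$$

*Proof.* For $R\ge1$, let $\nu$ count the segments $J\ne I$ with $|x_J-x_I|\le Rr$. Order $k$ such segments and $I$ in time. Successive ones start within $2Rr$ of each other. Moreover

$$\sum_{1\le l\le N/r^2}r^3\min\{lr^2,(Nr)^{2/3}\}^{-3/2}\le C .$$

So (D3) gives $\mathbb E\binom\nu k\le(k+1)(CR^3)^k$, whence $\mathbb Ee^{c\nu/R^3}\le C$. By (D1) and (D2), $S_I$ has a Gaussian tail.

Let $Y_I$ be the least integer $Y\ge\max(1,S_I)$ such that, for all integers $Y'\ge Y$, at most $Y'^4$ segments start within $10Y'r$ of $x_I$. Then $\mathbb P(Y_I>y)\le Ce^{-cy}$. If $Y_I\le K$, then $I$ is good.

In (4) we may assume $Y_J\le Y_I$, so that $d_{IJ}\ge|x_I-x_J|/r-2Y_I$. If $Y_I>K$, the sum over $J$ is at most $CY_I^4$. If $Y_I\le K$, irregularity forces $|x_I-x_J|>4Kr$, and the sum is at most $CK^4e^{-2K}$. This proves (4).

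For (5), discard the cells for which $Q^*$ meets some $x(I)$ with $Y_I>K$. Their number is at most $C\sum_IY_I^3\mathbf 1_{Y_I>K}$, which has mean at most $CNr^{-2}e^{-cK}$.

For any other active cell, every segment meeting $Q^*$ is good and starts within $5Kr$ of $z$. The family of all good segments starting within $5Kr$ of $z$ is $\mathcal F_r$-measurable and has at most $K^4$ members. It is nonempty for at most $CK^3N/r^2$ cells. In particular $n_Q\le2K^4$ for the cells not discarded.

Given $\mathcal F_r$, the first half of each bridge in this family has density at most $2^{3/2}e^{K^2/2}$ with respect to Brownian motion. So does the reversed second half. By Cauchy–Schwarz and independence, the union of the bridges satisfies Lemma 1 with $k=K^4$ and $m_0=e^{CK^6}$. Taking $K$ to be a small power of $t$ gives (5). ∎

## IV. The solvent flow

### A. Flow in one cell

**Lemma 3.** *Let $Q=(r,z)$ be active, with $\kappa_Q<\infty$. Let $g$ be a Lipschitz vector field supported in $\bar B(z,r)$, with $|g|+r|\nabla g|\le1$. There is a divergence-free field $v$, supported in $B(z,2r)$, such that*
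$$\|\nabla v\|_{L^4}\le C\kappa_Qr^{-1/4},\qquad|g(x_i)-\varphi*v(x_i)|\le C\kappa_Qr^{-3/4}\,\mathbf 1_{x_i\in Q^*}.$$

*Proof.* Rescale to $Q=(1,0)$, so that the beads have radius $a/r$.

*Step 1: a small vector potential.* Suppose (P2) holds at resolution $\delta$. We construct fields $\beta^1,\beta^2,\beta^3$ with

$$\operatorname{curl}\beta^m=e_m\ \text{ on }\mathcal S_Q^\delta,\qquad|\nabla^l\beta^m|\le C\delta^{1-\gamma-l}\quad(l=0,1,2).\tag{6}$$

By symmetry take $m=3$. Choose a smooth staircase $\psi(y_1)$, of fixed shape at scale $\delta$, such that $\psi-y_1$ is $4\delta$-periodic and $O(\delta)$, and $\psi'$ is supported in the slabs $|y_1-4k\delta|<\delta$.

Let $\Pi$ be the middle plane of a slab. On each component of $\Pi\cap\mathcal S_Q^{3\delta}$, take the function $y_2$ minus its value at one point of that component. Extend by zero, and mollify in the plane at radius $\delta/2$. The result $\omega(y_2,y_3)$ obeys the bounds in (6), and $\nabla\omega=e_2$ on $\Pi\cap\mathcal S_Q^{2\delta}$.

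Using in each slab its own $\omega$, set $\beta^3=(y_1-\psi)e_2-\omega\psi'e_1$. Then

$$\operatorname{curl}\beta^3=(1-\psi')e_3-\psi'\,\nabla\omega\times e_1,$$

which equals $e_3$ on $\mathcal S_Q^\delta$.

*Step 2: iteration.* Let $\vartheta_j$ be a cutoff equal to 1 on $\mathcal S_Q^{\delta_j/2}$ and to 0 outside $\mathcal S_Q^{\delta_j}$, with Lipschitz constant $2/\delta_j$. Put $f_{j_0}=\vartheta_{j_0}g$. Given $f_j$, let $\tilde f_j$ be its mollification at radius $\delta_{j+1}$. With the fields (6) at resolution $\delta_{j+1}$, set

$$v_j=\operatorname{curl}\sum_m\tilde f_j^{\,m}\beta^m,\qquad f_{j+1}=\vartheta_{j+1}\Big(f_j-\tilde f_j-\sum_m\nabla\tilde f_j^{\,m}\times\beta^m\Big).$$

By induction, $g-\sum_{j_0\le i<j}v_i=f_j$ on $\mathcal S_Q^{\delta_j/2}$. All supports stay in $B(0,2)$.

Let $\mathcal L_j=\sup(|f_j|/\delta_j+|\nabla f_j|)$. Then $\mathcal L_{j_0}\le C\kappa_Q$, and (6) gives $\mathcal L_{j+1}\le C\delta_{j+1}^{-\gamma}\mathcal L_j$. Hence $\mathcal L_j\le C\kappa_Q\delta_j^{-12\gamma}$ and

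$$|\nabla v_j|\le C\mathcal L_j\,\delta_j\,\delta_{j+1}^{-1-\gamma}\le C\kappa_Q\delta_j^{-1/8}.$$

By (P1), the support of $v_j$ has volume at most $C\delta_j^{1-\gamma}$. Therefore $\sum_j\|\nabla v_j\|_{L^4}\le C\kappa_Q$.

Let $j_1\ge j_0$ be the last index with $\delta_{j_1}\ge2a/r$, and put $v=\sum_{j_0\le j<j_1}v_j$. The error at a bead in $Q^*$ is at most

$$a/r+\sup|f_{j_1}|\le a/r+C\kappa_Q(2a/r)^{(1-12\gamma)/1.1}\le C\kappa_Qr^{-3/4}.$$

It vanishes at the other beads. If no such $j_1$ exists, then $\kappa_Q>r/2a$ and $v=0$ suffices. ∎

### B. The network of links

For an active cell $Q=(r,z)$, let $t_Q$ be the left end of the first $r$-segment whose image meets $\bar B(z,r)$. Define the quadratic form

$$\Lambda_Q(h)=\begin{cases}\sum_{Q'}|h(t_{Q'})-h(t_Q)|^2,&r\ge2,\\[2pt]\sum_{i:\,|x_i-z|\le1}|h(i)-h(t_Q)|^2,&r=1.\end{cases}$$

Here $Q'=(r/2,z')$ runs over the active cells with $|z-z'|\le2r$. Each term links two places on the chain that are close in space. The form has at most $CW_Q$ terms.

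**Proposition 1.** *For every scale $r_0\ge1$ and every displacement $h$,*
$$\mathcal R(h)\le C\sum_{r_Q=r_0}W_Q\,r_0\,|h(t_Q)|^2+C\sum_{r_Q\le r_0}W_Q\,r_Q\,\Lambda_Q(h).\tag{7}$$

*Proof.* At each scale take a smooth partition of unity $\chi_Q(y)=\chi((y-z)/r)$, with $\chi\ge0$ supported in the unit ball. Put $u_r=\sum_{r_Q=r}\chi_Q\,h(t_Q)$. On $\mathcal S$,

$$u_{r/2}-u_r=\sum_{r_Q=r}g_Q,\qquad g_Q=\chi_Q\sum_{Q'}\chi_{Q'}\big(h(t_{Q'})-h(t_Q)\big),$$

and $|g_Q|+r|\nabla g_Q|\le C\Lambda_Q(h)^{1/2}$ everywhere. By convexity, $\sum_i|h(i)-u_1(x_i)|^2\le\sum_{r_Q=1}\Lambda_Q(h)$.

Apply Lemma 3 to every $g_Q$ with $2\le r_Q\le r_0$, and to every term of $u_{r_0}$. Let $v_r$ be the sum of the resulting fields at scale $r$. It is supported in $\mathcal S^{3r}$. Let $\Sigma_r$ be the part of the right side of (7) at scale $r$.

For $\rho\le r$ we have

$$|\mathcal S^{3\rho}\cap B(z,2r)|\le C\kappa_Qr^3(\rho/r)^{1/2}.$$

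This is trivial if $3\rho/r>1/\kappa_Q$. Otherwise it follows from (P1) at the index with $\delta_{j+1}<3\rho/r\le\delta_j$.

Hölder's inequality and the bounded overlap of cells give $\int_{\mathcal S^{3\rho}}|\nabla v_r|^2\le C(\rho/r)^{1/4}\Sigma_r$. Consequently

$$\int|\nabla v_r||\nabla v_\rho|\le C(\rho/r)^{1/8}(\Sigma_r\Sigma_\rho)^{1/2},\qquad\int\Big|\nabla\sum_rv_r\Big|^2\le C\sum_r\Sigma_r .$$

The errors at the beads from scale $r$ have $\ell^2$ norm at most $Cr^{-1/4}\Sigma_r^{1/2}$. Their sum over $r$ has squared norm at most $C\sum_r\Sigma_r$. Inserting $u=\sum_rv_r$ in (2) proves (7). ∎

## V. Frozen modes

We now prove Theorem 2. The numbers $1/\lambda_p$ are the eigenvalues, in decreasing order, of the form $h\mapsto\min_{v\in\mathbb R^3}\mathcal R(h+v)$ on $\mathcal H$.

### A. Upper bound on the times

If $p\ge6$, let $r_0$ be the least scale with $3N/r_0^2\le p/2$, and let $V\subset\mathcal H$ consist of the $r_0$-affine functions. If $p<6$, take $r_0=\sqrt N$ and $V=0$. In both cases $r_0^2\asymp N/p$ and $\dim V\le p/2$. The min–max principle gives

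$$1/\lambda_p\le(2/p)\operatorname{tr}(\mathcal R|_{V^\perp}).$$

On $V^\perp$, the form $|h(t)|^2$ has trace at most $3r_0^2$. The form $|h(s)-h(t)|^2$ has trace at most $C\min(|s-t|,r_0^2)$. Let $\Delta_Q$ be the time between the first and last visits to $Q^*$. By (7),

$$\operatorname{tr}(\mathcal R|_{V^\perp})\le C\sum_{r_Q\le r_0}W_Q^2\,r_Q\,\big(r_Q^2+\min(\Delta_Q,r_0^2)\big).\tag{8}$$

Extend the path to all positive times. Fix $Q=(r,z)$ and $t>0$. Let $\sigma$ be the hitting time of $Q^*$, and let $\sigma'$ be the first visit at or after $\sigma+t$. Given the past at time $\sigma+t$, the probability that $\sigma'<\infty$ is at most $4r/|x_{\sigma+t}-z|$. Given the past at time $\sigma$, this last quantity has $L^2$ norm at most $Cr/\sqrt t$.

The set $\mathcal S\cap Q^*$ lies in $x[\sigma,\sigma+t]\cup x[\sigma',\infty)$. The strong Markov property and Cauchy–Schwarz therefore give

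$$\mathbb E\big[e^{\theta Z(\mathcal S\cap Q^*)};\ \sigma\le N,\ \sigma'<\infty\big]\le C\,\mathbb P(\sigma\le N)\,\frac r{\sqrt t}\;m_Z(2\theta).$$

Lemma 1 now bounds the moments of $\kappa_Q$ on this event. The same splitting applies to $n_Q$. Indeed, from any starting point and time, the number of integer times spent in $Q^*$ has mean at most $Cr^2$, and hence an exponential tail at that scale.

The probabilities $\mathbb P(\sigma\le N)$ sum over $z$ to at most $CN/r^2$. We obtain

$$\mathbb E\sum_{r_Q=r}W_Q^2\,\mathbf 1_{\Delta_Q\ge t}\le\frac{CN}{r\sqrt t}.$$

Integrate over $0<t<r_0^2$, and use (5) for the term $r_Q^2$. Each scale then contributes at most $CNr_0$ to the mean of (8). Hence

$$\mathbb E[1/\lambda_p]\le C(N/p)^{3/2}\log(2N/p),$$

and Markov's inequality gives the upper bound of Theorem 2.

### B. Near misses and the lower bound

**Lemma 4.** *Consider a chain of $n=3m\ge n_0$ bonds started at 0. With probability at least $c$ the following holds. If $h$ equals $v_1$ on the first third and $v_2$ on the last third, then every field $u$ satisfies*
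$$\int_{B(0,2\sqrt n)}|\nabla u|^2+\sum_i|h(i)-\varphi*u(x_i)|^2\ge c\sqrt n\,\log n\;|v_1-v_2|^2 .$$

*Proof.* Let $r$ run over the powers of 100 in $[n^{1/8},n^{1/4}]$. Let $z$ run over the points of $r\mathbb Z^3$ with $\sqrt n/2\le|z|\le\sqrt n$. Call $(r,z)$ a *near miss* if:

1. Inside $B(z,10r)$, the first third stays in $\{y_1\ge z_1+r\}$ and the last third stays in $\{y_1\le z_1-r\}$.
2. Each of these two thirds has a run of $r^2$ consecutive beads in $B(z,4r)$ with $\sum_{i,j}(1+|x_i-x_j|)^{-1}\le C_1r^3$.

The balls $B(z,5r)$ of near misses with different $r$ are disjoint. Otherwise the smaller one would bring the two thirds within distance $8r/100$ inside the larger ball $B(z,10r)$, contradicting condition 1. So all these balls have bounded overlap.

For a run, the probability measure $\nu=r^{-2}\sum_i\varphi(\cdot-x_i)$ is supported in $B(z,5r)$ and has Coulomb energy at most $C/r$. Let $\bar u$ be the mean of $u$ on that ball. Poincaré's inequality and Sobolev extension give

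$$\Big|\int u\,d\nu-\bar u\Big|^2\le\frac Cr\int_{B(z,5r)}|\nabla u|^2 .$$

For the first run, $|\int u\,d\nu-v_1|^2\le r^{-2}\sum_{\text{run}}|h(i)-\varphi*u(x_i)|^2$, and likewise for the second. Each near miss therefore contributes at least $cr|v_1-v_2|^2$. It remains to bound $X=\sum_rX_r$ from below, where $X_r$ is $r$ times the number of near misses at scale $r$.

Start at a distance between $\sqrt n/2$ and $\sqrt n$ from $z$. The path reaches $\partial B(z,11r)$ within time $m/2$ with probability at least $cr/\sqrt n$. By scaling, with probability at least $c$ it then does the following within time $Cr^2$, while respecting condition 1. It enters $B(z+3re_1,r)$, stays there for a prescribed time interval of length $2r^2$, and leaves to distance $20r$ from $z$.

The energy bound in condition 2 fails with probability at most $C/C_1$, which we make small by fixing $C_1$ large. With probability at least $1/4$ the path then avoids $B(z,10r)$ and ends the third within $C\sqrt n$ of $z$. The middle third restores the initial distance condition with probability at least $c$. The last third is treated symmetrically. A near miss thus has probability at least $cr^2/n$, so $\mathbb EX_r\ge c\sqrt n$.

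The first third hits both $B(z,4r)$ and $B(z',4r)$ with probability at most $Cr^2n^{-1/2}(r+|z-z'|)^{-1}$. The same bound holds for the last third given the first, because $|x_{2m}-z|^{-1}$ has conditional mean at most $C/\sqrt n$. Summing over $z,z'$ gives $\mathbb EX_r^2\le Cn$.

Thus $\mathbb EX\ge c\sqrt n\log n$ and $\|X\|_{L^2}\le C\sqrt n\log n$. The Paley–Zygmund inequality concludes the proof. ∎

Now take $k=A_\alpha p$ successive blocks of $n=3\lfloor N/3k\rfloor$ bonds, with $A_\alpha$ a large integer. Suppose first that $n\ge n_0$. The events of Lemma 4 for different blocks are independent. The balls of two blocks at index distance $l$ meet with probability at most $Cl^{-3/2}$.

With probability at least $1-\alpha/2$, at least $ck$ blocks succeed and at most $Ck/\alpha$ pairs of balls meet. A graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(v+2e)$, by Turán's theorem. For large $A_\alpha$ we thus find $p$ successful blocks with disjoint balls.

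Consider the displacements that vary linearly across the middle thirds of these blocks and have zero slope elsewhere. They form a space of dimension $3p$. On it, (2) and Lemma 4 give $\mathcal R(h+v)\ge cn^{3/2}\log n\,\|h\|^2$ for every constant $v$. Hence $1/\lambda_p\ge cn^{3/2}\log n$.

If $n<n_0$, then $N/p$ is bounded in terms of $\alpha$. In that case $\lambda_p\le\operatorname{tr}(MA)/2N\le C$ suffices. Theorem 2 is proved. ∎

## VI. Thermal reduction of the friction

### A. Principle of the method

**Proposition 2.** *Let the law be $r$-dilute, with $r\ge1$. Let $h$ be deterministic and $r$-affine, and put $H=\max|h|$. Then for every observable $F$,*
$$|\mathbb E\,\partial_hF|^2\le\frac Cr\Big(\int_0^N|h|^2\Big)^{9/10}(NH^2)^{1/10}\;\mathbb E\,\Gamma(F).$$

By (3), it suffices to find a random displacement $h_*$ of small mean friction with $\mathbb E\,\partial_{h_*}F=\mathbb E\,\partial_hF$. This is Thomson's principle for flows. The work lies in constructing $h_*$.

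Let $p^r_{st}$ be the density of $x_s-x_t$ given $\mathcal F_r$. For a function $h$, write $\operatorname{osc}_{IJ}$ for the diameter of $h(I\cup J)$. Define

$$D_r(h)=\iint|h(s)-h(t)|^2\,p^r_{st}(0)\,ds\,dt,\qquad\Phi_{r,K}(h)=r\sum_{(I,J)\text{ regular}}\operatorname{osc}_{IJ}^2 .$$

The form $D_r$ is the expected squared relative displacement at self-intersections. The form $\Phi_{r,K}$ is a cruder version of it. If $h$ is $\mathcal F_r$-measurable and $r'\le r$, then

$$\mathbb E[D_{r'}(h)\mid\mathcal F_r]=D_r(h).\tag{9}$$

This conservation across scales is the source of the logarithm. The next lemma turns it into a contraction.

Put $e_{IJ}=\mathbb E[e^{-d_{IJ}}\mid\mathcal F_r]$, and let $E$ be the sum of $e_{IJ}$ over irregular pairs.

### B. One step

**Lemma 5.** *There are $q,\varepsilon_0\in(0,1)$ with the following property. Let the law be $r$-dilute, and let $1\le K'\le2K$ be integers. Let $\varepsilon\le\varepsilon_0/K$ be a power of two, and put $r'=\varepsilon r/2$. Let $h$ be $r$-affine and $\mathcal F_r$-measurable, with $|h|\le H$.*

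*Then there is an $r'$-affine, $\mathcal F_{r'}$-measurable $w$ that vanishes on $T_{2r'}$, has $|w|\le2K^4\varepsilon^{-2}H$, and satisfies $\mathbb E\,\partial_wF=0$ for all $F$. With $\mathcal X=\varepsilon^{1/50}\Phi_{r,K}(h)+rH^2E$,*
$$\mathbb E[D_{r'}(h+w)\mid\mathcal F_r]\le(1-q)D_r(h)+CK^5\mathcal X,\tag{10}$$
$$\mathbb E[\Phi_{r',K'}(h+w)\mid\mathcal F_r]\le CK^5\big(D_r(h)+\mathcal X\big).\tag{11}$$

*Proof.* Rescale to $r=1$. Expectations are conditional on $\mathcal F_1$. Write $p_{st}=p^1_{st}$, $D=D_1(h)$ and $\Phi=\Phi_{1,K}(h)$.

*Step 1: Gaussian bounds.* Let $\langle s\rangle$ be the distance from $s$ to $\mathbb Z$, and put $\omega_{st}=\min(1,|s-t|^2)$. The variance of a coordinate of $x_s-x_t$ satisfies

$$\tfrac12\min\{|s-t|,\langle s\rangle+\langle t\rangle\}\le\sigma_{st}^2\le\tfrac12 .$$

For $s\in I$, $t\in J$ and $|y|\le1$ we have

$$|h(s)-h(t)|^2\le\omega_{st}\operatorname{osc}_{IJ}^2,\qquad\int_I\!\int_J\omega_{st}\,\sigma_{st}^{-7/2}\le C,\tag{12}$$

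$$p_{st}(y)\le C\sigma_{st}^{-3}e_{IJ},\qquad|p_{st}(y)-p_{st}(0)|\le C|y|^{1/2}\sigma_{st}^{-7/2}.\tag{13}$$

The first bound in (13) uses $e_{IJ}\ge c\exp(-|\mathbb E(x_s-x_t)|)$. Thus regular pairs contribute at most $C\Phi$ to $D$, and irregular pairs at most $CH^2E$.

*Step 2: contacts.* Put $\theta=\varepsilon^{1/6}$. For $s\in T_\varepsilon$ write $[s]=[s,s+\varepsilon^2]$. A pair $(s,t)\in T_\varepsilon^2$ is *eligible* if it lies in a regular pair $I\times J$ and $\langle s\rangle,\langle t\rangle,|s-t|\ge\theta$. An eligible pair is a *contact* if the three vectors

$$x_s-x_t,\qquad x_{s+\varepsilon^2}-x_s,\qquad x_{t+\varepsilon^2}-x_t$$

have length at most $c_0\varepsilon$. The constant $c_0\le1$ is fixed in Step 4. Put

$$g_{st}=h(s)-h(t),\qquad G=\varepsilon\sum_{\text{contacts}}|g_{st}|^2 .$$

The last two vectors, divided by $\varepsilon$, have mean $O(K\varepsilon)$ and covariance $\mathbb 1+O(\varepsilon^2)$. Conditioning on bounded values of them shifts the mean of $x_s-x_t$ by $O(\varepsilon)$ and its variance by $O(\varepsilon^2)$. Since $\sigma_{st}^2\ge\theta/2$, an eligible pair is a contact with probability

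$$c_1\varepsilon^3\big(p_{st}(0)+O(K\varepsilon\theta^{-2})\big),\tag{14}$$

where $c_1>0$ depends only on $c_0$.

On an eligible square $[s]\times[t]$, the integrand of $D$ has derivatives $O(K\theta^{-5/2}\operatorname{osc}_{IJ}^2)$. The rest of a regular pair has area $O(\theta)$. By Hölder's inequality and (12), it contributes $O(\theta^{1/7}\operatorname{osc}_{IJ}^2)$. Comparing the sum with the integral gives

$$\mathbb EG=c_1D+O(K\mathcal X).\tag{15}$$

*Step 3: the correction.* The vectors $\xi_s=(2x_{s+\varepsilon^2/2}-x_s-x_{s+\varepsilon^2})/\varepsilon$ are independent standard Gaussians, independent of $\mathcal F_\varepsilon$. Put $\zeta_s=\xi_s/\sqrt{1+|\xi_s|^2}$. Let $\psi_s$ be the symmetric tent of height 1 on $[s]$. For a constant $b\in(0,1)$, define

$$w=\sum_s\psi_s\,w_s,\qquad w_s=-b\sum_{t:\,(s,t)\text{ contact}}(\zeta_t\times g_{st})\times\zeta_s .\tag{16}$$

Each inner sum has at most $K^4\varepsilon^{-2}$ terms, which gives the bound on $|w|$.

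In Lévy's construction of the bridges, a displacement along $\psi_s$ changes only $\xi_s$. The field $w_s$ has the form $\Omega\times\zeta_s$, where $\Omega$ does not depend on $\xi_s$. It rotates each sphere $|\xi_s|=\text{const}$, so it preserves the Gaussian law. Hence $\mathbb E\,\partial_wF=0$.

*Step 4: the linear term.* By symmetry,

$$D_{r'}(h+w)=D_{r'}(h)+4\iint w(s')\cdot(h(s')-h(t'))\,p^{r'}_{s't'}(0)\,ds'dt'+D_{r'}(w).\tag{17}$$

Condition on $\mathcal F_\varepsilon$, and consider the term $(s,t)$ of (16), so that $s'\in[s]$. Since $\zeta_t$ is centred, only $t'\in[t]$ contributes to the mean. Replacing $h(s')-h(t')$ by $g=g_{st}$ costs $O(\varepsilon^3\operatorname{osc}_{IJ}^2)$ per contact. By (14), the total mean cost is $O(K\mathcal X)$. What remains is $-4b$ times

$$\int_{[s]}\!\int_{[t]}\psi_s(s')\;\mathbb E\big[(\zeta_t\times g)\cdot(\zeta_s\times g)\;p^{r'}_{s't'}(0)\,\big|\,\mathcal F_\varepsilon\big]\,dt'ds'.\tag{18}$$

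Suppose first that the four endpoints coincide. For almost all $(s',t')$, the vector $x_{s'}-x_{t'}$ is $a_1\xi_s-a_2\xi_t$ plus an independent centred Gaussian of variance $v$, with $a_1,a_2,v>0$. The weight of $(\xi_s,\xi_t)$ in (18) is then a product of radial functions and $\exp(a_1a_2\,\xi_s\cdot\xi_t/v)$.

Under this weight $\zeta_s\cdot\zeta_t$ has positive mean. By isotropy, the mean of $(\zeta_t\times g)\cdot(\zeta_s\times g)$ is $\frac23|g|^2$ times that mean. By scaling, (18) equals $2c_2\varepsilon|g|^2$ for an absolute constant $c_2>0$.

By dominated convergence, the quadratic form (18) depends continuously on the rescaled endpoints. Fix $c_0$ so small that (18) is at least $c_2\varepsilon|g|^2$ for every contact. The middle term of (17) then has mean at most $-4bc_2\,\mathbb EG+CK\mathcal X$.

*Step 5: the quadratic term.* For $s'\in[s]$ and $t'\in[u]$, the density $p^{r'}_{s't'}(0)$ depends only on $\mathcal F_\varepsilon$ and the bridges on $[s]$ and $[u]$. Given these, the terms of $w_s$ with $t\ne u$ are independent and centred. So the conditional mean of $|w_s|^2$ is at most $b^2\sum_t|g_{st}|^2$, the sum being over contacts.

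If $u\ne s$, use $|w(s')-w(t')|^2\le2|w_s|^2+2|w_u|^2$. If $u=s$, use the Lipschitz bound on $\psi_s$. This gives

$$\mathbb E[D_{r'}(w)\mid\mathcal F_\varepsilon]\le Cb^2\sum_{\text{contacts}}|g_{st}|^2(\varepsilon+U_s),\qquad U_s=\int_{[s]}\int_{t'\notin[s]}p^\varepsilon_{s't'}(0)\,dt'ds'.$$

Fix an eligible pair $(s,t)$, and split $U_s$ in two.

First let $t'$ be within $\theta/2$ of $s$ or $t$. Condition on $\mathcal F_1$ and on the positions at the set $\mathcal P$ of the four endpoints of $[s]$ and $[t]$. These determine whether there is a contact. The conditional mean of $p^\varepsilon_{s't'}(0)$ is at most $C(\operatorname{dist}(s',\mathcal P)+\operatorname{dist}(t',\mathcal P))^{-3/2}$. Its integral is at most $C\varepsilon$. This part contributes at most $Cb^2\,\mathbb EG$.

For the other $t'$, the times $s,s',t'$ lie outside $(t-\theta/2,t+\theta/2)$. Given the path outside that interval, $x_t$ has variance $\theta/4$ per coordinate. Also $\sigma_{s't'}^2\ge c\theta$. So if $s\in I$ and $t'\in I'$,

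$$\mathbb E\big[\mathbf 1_{|x_s-x_t|\le\varepsilon}\;p^\varepsilon_{s't'}(0)\big]\le C\varepsilon^3\theta^{-3/2}p_{s't'}(0)\le C\varepsilon^3\theta^{-3}e_{II'} .$$

A regular pair contains at most $\varepsilon^{-4}$ eligible pairs, and a segment has at most $K^4$ regular partners. This part therefore contributes at most $CK^4\varepsilon\theta^{-3}(\Phi+H^2E)\le CK^4\mathcal X$.

Together with (9) and Step 4, we obtain

$$\mathbb ED_{r'}(h+w)\le D-(4bc_2-Cb^2)\,\mathbb EG+CK^4\mathcal X .$$

Fix $b$ small and use (15). This proves (10).

*Step 6: the crude form.* An $r'$-segment has at most $K'^4$ regular partners. Hence

$$\mathbb E\Phi_{r',K'}(w)\le CK^4\varepsilon\sum_s\mathbb E|w_s|^2\le CK^4\,\mathbb EG .$$

The function $h$ is affine on $r'$-segments. Its squared oscillation on a pair of them is therefore at most $C\varepsilon^{-4}\iint|h(s)-h(t)|^2$, the integral being over that pair. If the pair is regular, then $|x_s-x_t|\le8K\varepsilon$ has probability at least $1/2$ given $\mathcal F_{r'}$. It follows that

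$$\mathbb E\Phi_{r',K'}(h)\le CK^3\iint|h(s)-h(t)|^2\sup_{|y|\le8K\varepsilon}p_{st}(y)\le CK^3\big(D+(K\varepsilon)^{1/2}\Phi+H^2E\big),$$

by (12) and (13). Since $\Phi_{r',K'}(h+w)\le2\Phi_{r',K'}(h)+2\Phi_{r',K'}(w)$, (15) gives (11). ∎

### C. Iteration over scales

*Proof of Proposition 2.* Let $\varepsilon_j=2^{-\lceil\sqrt j\rceil}$ and $K_j=j^{k_0}$, where $k_0$ is a large fixed integer. Start at an index $j_0$ above a large constant $j_*$, with $r_{j_0}=r$ and $h_{j_0}=h$.

Apply Lemma 5 repeatedly, with $r_{j+1}=\varepsilon_jr_j/2$, to obtain $h_{j+1}$ from $h_j$. Let $h_*$ be the last $h_j$ with $r_j\ge1/2$. Then $\mathbb E\,\partial_{h_*}F=\mathbb E\,\partial_hF$.

We have deterministic bounds $|h_j|\le H_j$, with $H_j^2/r_j\le e^{Cj^{3/2}}H^2/r$. Call a term *negligible* if its mean is at most $C(K_j/\varepsilon_j)^CH_j^2(N/r_j)e^{-K_j^c}$. For large $k_0$ this is at most

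$$\nu_j=Ce^{-j^2/2}NH^2/r .$$

By (4), the terms containing $E$ in (10) and (11) are negligible.

Put $\phi_j=\mathbb E\Phi_{r_j,K_j}(h_j)$ and $\Psi_j=\mathbb ED_{r_j}(h_j)+\varepsilon_j^{1/100}\phi_j$. Since $K_j^5\varepsilon_j^{1/100}\to0$, (10) and (11) give

$$\Psi_{j+1}\le(1-q/2)\Psi_j+2\nu_j .$$

Initially $\phi_{j_0}\le CK_{j_0}^4r^{-1}\int|h|^2$. By Step 1, $\Psi_{j_0}\le C\phi_{j_0}+\nu_{j_0}$. Therefore

$$\Psi_j\le\frac Cr\,(1-q/2)^{j-j_0}\Big(K_{j_0}^4\int|h|^2+e^{-j_0^2/3}NH^2\Big).\tag{19}$$

Apply Proposition 1 to $h_*$, with $r_0=r$. For a scale $1\le\rho\le r$, choose $j$ with $r_{j+1}<\rho/2\le r_j$. All later corrections vanish on $T_{\rho/2}$. So $\Lambda_Q(h_*)=\Lambda_Q(h_j)$ for cells of scale $\rho$.

Each term of $\Lambda_Q$ links $t_Q$ to a second time. These two times lie in $r_j$-segments $I,J$ with $d_{IJ}\le8$. At most $C((1+S_I)/\varepsilon_j)^3$ cells of scale $\rho$ have $t_Q\in I$. We discard, in order, three negligible contributions:

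- cells with $W_Q>K_j$, by (5);
- segments with $S_I>K_j$, by the Gaussian tail of $S_I$;
- irregular pairs $(I,J)$, by (4).

The rest is at most $C(K_j/\varepsilon_j)^C\Phi_{r_j,K_j}(h_j)$. Each $j$ corresponds to $O(\sqrt j)$ scales $\rho$. So the scales belonging to $j$ contribute at most $e^{C\sqrt j}(\Psi_j+\nu_j)$ to $\mathbb E\mathcal R(h_*)$.

In the same way, the first sum in (7) has mean at most $CK_{j_0}^4r^{-1}\int|h|^2+\nu_{j_0}$. Summing over $j$ with (19),

$$\mathbb E\,\mathcal R(h_*)\le\frac Cr\Big(e^{C\sqrt{j_0}}\int|h|^2+e^{-j_0}NH^2\Big).$$

Choose $j_0=j_*+\lceil\log(NH^2/\int|h|^2)\rceil$, and note that $e^{C\sqrt{j_0}}\le C'e^{j_0/10}$. The proposition follows from (3) and Cauchy–Schwarz. ∎

## VII. Relaxation times

### A. Rouse modes

The lower bound is the classical pre-averaged one, $\tau\ge\tau_p\ge1/\mathcal E(X_p)$. Write $\partial_iX_p=f_ie$. The sequence $f$ is the discrete derivative of a sequence of norm 1, and $|f|\le\pi p/N$. By (1),

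$$\mathcal E(X_p)\le\mu|f|^2+C\int\frac{|\hat\varphi(k)|^2}{|k|^2}\sum_{i,j}f_if_j\,e^{-|k|^2|i-j|/2}\,dk .$$

The Fourier symbol of this Toeplitz kernel is bounded for $|k|\ge1$. For $|k|\le1$ it is at most $C\min(|k|^{-2},|k|^2|1-e^{i\vartheta}|^{-2})$. Hence

$$\mathcal E(X_p)\le C|f|^2+C\int_0^1\min(|f|^2k^{-2},k^2)\,dk\le C(p/N)^{3/2}.$$

For the upper bound, Gaussian integration by parts gives $\mathbb EX_pF=\mathbb E\,\partial_hF$. Here $h$ has slope at most $CN^{-1/2}$, and $|h|\le C\sqrt N/p$. Extend $h$ by a constant to any appended beads.

Choose a scale $r_0\ge1$ with $r_0^2\asymp N/p$. Successive interpolation writes $h=\sum_{1\le r\le r_0}h^{(r)}$, where $h^{(r)}$ is $r$-affine and bounded by $Cr^2/\sqrt N$. Proposition 2 gives

$$|\mathbb E\,\partial_{h^{(r)}}F|\le Cr^{3/2}\mathcal E(F)^{1/2}.$$

Summing over $r$ yields $\tau_p\le Cr_0^3\le C(N/p)^{3/2}$.

### B. Decomposition of the Gaussian law

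To bound $\tau$ we must treat all observables, including those concentrated on collapsed or stretched configurations. We reveal the chain gradually through noisy observations. Decompositions of this kind come from stochastic localization and from renormalization [11,12].

For $0\le n\le L$, put $\rho_n=2^{-n}\sqrt N$. Let $V_n\subset\mathcal H$ be the space of $\rho_n$-affine functions, of dimension $3\cdot4^n$. Define $P_{-1}=\mathbb 1$ and

$$\langle h,P_nh\rangle_{\mathcal H}=\int|\dot h|^2+\sum_{k=0}^n\rho_k^{-2}\sum_{t\in T_{\rho_k}}|h(t)|^2 .\tag{20}$$

The operators $P_n$ increase with $n$. Each preserves $V_n$ and is the identity on $V_n^\perp$.

Write the chain as a sum of independent centred Gaussian vectors, with covariances $P_{n-1}^{-1}-P_n^{-1}$ for $0\le n\le L$, and finally $P_L^{-1}$. Let $y_n\in V_n$ be the sum up to index $n$. Given $y_n=y$, the chain has mean $y$ and covariance $P_n^{-1}$.

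Put $R=\|y\|$. This conditional law is $r$-dilute whenever

$$1/r\ge N^{-1/2}(8^n+2^nR).\tag{21}$$

Indeed, (D1) holds because $r\le\rho_n$. Property (D2) follows from $|\dot y|\le R/\rho_n$ and $P_n^{-1}\le\mathbb 1$.

For (D3), note that (20) is the squared Cameron–Martin norm of the conditional path. The tent of height 1 centred at $t$, of half-width $d=\min(t-s,\rho_n^2)$, vanishes on $[0,s]$. Its squared norm is at most $5/d$. So the conditional variance is at least $d/5$. Finally, (21) gives $(Nr)^{2/3}\le\rho_n^2$.

Let $\mathbb EF=0$. Put $G_n(y)=\mathbb E[F\mid y_n=y]$ and $\gamma_n(y)=\mathbb E[\Gamma(F)\mid y_n=y]$. For $h\in V_n$ we have $N\max|h|^2\le C4^n\int|h|^2$. Proposition 2, at the largest scale allowed by (21), gives

$$\langle\nabla G_n,h\rangle_{\mathcal H}^2\le C\,2^{n/5}N^{-1/2}(8^n+2^nR)\,\gamma_n\int|h|^2 .$$

If that scale is below 1, the same bound follows from (3) on taking $u=0$ in (2).

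The one-dimensional Poincaré inequality gives $\int|h|^2\le N^2\|h\|^2$ and $\int|h|^2\le C\rho_n^4\langle h,P_{n-1}h\rangle_{\mathcal H}$. With gradients taken in $V_n$, we conclude that

$$\|\nabla G_n\|^2+16^n\langle\nabla G_n,P_{n-1}^{-1}\nabla G_n\rangle_{\mathcal H}\le CN^{3/2}\,2^{n/5}(8^n+2^nR)\,\gamma_n .\tag{22}$$

### C. Stretched configurations and the spectral gap

Put $R_n=20\cdot4^n$ and $\phi=(R_n^2+R^2)^{-1}$. The covariance of $y_n$ is at most $\mathbb 1$, and $\phi$ decreases with $R$. Gaussian integration by parts for the field $G_n^2\phi\,y$ therefore gives

$$\mathbb E[G_n^2\phi R^2]\le3\cdot4^n\,\mathbb E[G_n^2\phi]+2\,\mathbb E\big[|G_n|\,\phi R\,\|\nabla G_n\|\big].$$

The last term is at most $\frac12\mathbb E[G_n^2\phi R^2]+2\mathbb E[\phi\|\nabla G_n\|^2]$. Also $\phi\,(8^n+2^nR)\le C2^{-n}$. By (22),

$$\mathbb E[G_n^2\,\mathbf 1_{R>R_n}]\le\tfrac{12}{400}\,4^{-n}\,\mathbb EF^2+C\,2^{-4n/5}N^{3/2}\mathcal E(F).\tag{23}$$

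Let $\chi(R)\in[0,1]$ be a 1-Lipschitz cutoff equal to 1 for $R\le R_n$ and to 0 for $R\ge2R_n$. Split $G_n=\chi G_n+(1-\chi)G_n$. Apply the Gaussian Poincaré inequality to the first part, in the increment $y_n-y_{n-1}$, where $y_{-1}=0$. That increment has covariance at most $P_{n-1}^{-1}$. By (22),

$$\mathbb E\operatorname{Var}(G_n\mid y_{n-1})\le C\,2^{-4n/5}N^{3/2}\mathcal E(F)+6\,\mathbb E[G_n^2\,\mathbf 1_{R>R_n}].$$

Since $\langle h,P_Lh\rangle_{\mathcal H}\ge\sum_i|h(i)|^2$, the last increment satisfies

$$\mathbb E\operatorname{Var}(F\mid y_L)\le\mathbb E\sum_i|\partial_iF|^2\le\mathcal E(F)/\mu .$$

These conditional variances add up to $\mathbb EF^2$. Using (23),

$$\mathbb EF^2\le CN^{3/2}\mathcal E(F)+\tfrac{96}{400}\,\mathbb EF^2 .$$

Hence $\tau\le CN^{3/2}$, and Theorem 1 is proved. ∎

### D. Continuum limits

By the Lyons–Zheng decomposition [13], $X_p(t)-X_p(0)$ is half the difference of a forward and a backward martingale. Each has quadratic variation $2\int\Gamma(X_p)\,dt$. The Burkholder inequality and stationarity give

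$$\mathbb E|X_p(t)-X_p(0)|^4\le Ct^2\,\mathbb E\,\Gamma(X_p)^2 .$$

For fixed $p$ we have $|f_i|\le C_pN^{-3/2}$. Also $\|M_{ij}\|_{L^2}\le C(1+|i-j|)^{-1/2}$. Hence $\|\Gamma(X_p)\|_{L^2}\le C_pN^{-3/2}$, and Kolmogorov's criterion gives tightness.

Theorem 1 gives the covariance bound uniformly in $N$. It passes to the limit for bounded continuous functions of finitely many modes, and extends to $L^2$ by density. This proves the Corollary. ∎

## VIII. Summary and Conclusion

For the Gaussian chain with mobility (1), we have determined the order of the relaxation times without pre-averaging. The frozen modes are slower than Zimm's prediction by the factor $\log(2N/p)$. This confirms the distinction between quenched and annealed spectra raised in [4]. Within the range $p\le N$, the discrepancy is greatest for the slowest modes.

The moving chain nevertheless obeys Zimm's law, for the spectral gap and for every Rouse mode. Rotations of small portions of the chain preserve the equilibrium law, and each round of them removes a fixed fraction of the contact friction.

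The proofs use $\mu>0$ and Gaussian statistics. They do not cover the pure Rotne–Prager mobility or chains with excluded volume. They also leave open the convergence of $\tau/N^{3/2}$, and the uniqueness and Markov property of the continuum limit.

## References

[1] J. G. Kirkwood and J. Riseman, J. Chem. Phys. **16**, 565 (1948).

[2] B. H. Zimm, J. Chem. Phys. **24**, 269 (1956).

[3] J. R. Prakash, *The kinetic theory of dilute solutions of flexible polymers: hydrodynamic interaction*, arXiv:cond-mat/9811209.

[4] R. Monasson, Eur. Phys. J. B **12**, 555 (1999), arXiv:cond-mat/9903347.

[5] J. Rotne and S. Prager, J. Chem. Phys. **50**, 4831 (1969).

[6] M. Fixman, J. Chem. Phys. **78**, 1588 and 1594 (1983).

[7] M. Doi, J. Chem. Phys. **79**, 5080 (1983).

[8] P.-G. de Gennes, J. Chem. Phys. **66**, 5825 (1977).

[9] B. Ráth, Electron. Commun. Probab. **20**, no. 3 (2015).

[10] V. Sidoravicius and A.-S. Sznitman, Comm. Pure Appl. Math. **62**, 831 (2009).

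[11] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013).

[12] R. Bauerschmidt and T. Bodineau, Comm. Pure Appl. Math. **74**, 2064 (2021).

[13] M. Fukushima, Y. Oshima and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. (de Gruyter, 2011), Section 5.7.
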